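# Non-Preemptive Speed Scaling: Near-Cubic Time for One Job Volume, NP-Hardness for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive scheduling in the speed scaling model of Yao et al. [15]. One processor, which draws power $P(s)=s^\alpha$ at speed $s$ for a constant $\alpha>1$, must complete $n$ jobs inside their time windows with minimum energy. For jobs of equal volume, the known exact algorithms are dynamic programs that take $O(n^{21})$ time [1, 10].

We ask how the optimal schedules of different equal-volume subinstances are related. For a natural chain of subinstances, we prove that their work curves can cross in one direction only. This leads to an exact algorithm with $O(n^3\log n)$ time and $O(n^2)$ space, where arithmetic operations, comparisons and evaluations of $P$ have unit cost. We also show that tractability ends at one volume: for every fixed $\alpha>1$ and every fixed pair of distinct rational volumes, the problem is strongly NP-hard.

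## 1 Introduction

A processor can save energy by slowing down when its deadlines permit. In the model of Yao, Demers and Shenker [15], job $j$ has a *volume* $v_j$, a *release time* $r_j$ and a *deadline* $d_j$. Running at speed $s$ takes power $P(s)=s^\alpha$, and we want to finish every job inside its *window* $[r_j,d_j)$ with as little energy as possible. If jobs may be interrupted, $O(n^2)$ time suffices [12]. If they may not, the problem is strongly NP-hard [2].

Huang and Ott [10] and, independently, Angel et al. [1] found that the non-preemptive problem is polynomial when all volumes are equal. Both algorithms choose start times from a grid of $O(n^4)$ points, tabulate the optimal energies of many subinstances, and take $O(n^{21})$ time. They use the values of the subinstances but not the shapes of their optimal schedules. How are these shapes related? And is the equal-volume case the first of a series of tractable cases with few volumes? We answer both questions.

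### 1.1 Our Results and Techniques

**One-Way Crossing:** Let all volumes be 1, and describe a schedule by the work it has done up to each time. Let $G_i$ be the optimal such curve for the jobs from the $i$-th release onward plus one extra job, with a fixed rule for ties. We prove that for $h<i$, once $G_h$ is strictly above an integer vertical translate of $G_i$, it never gets strictly below it again (Theorem 1).

**Equal-Volume Jobs:** We compute an optimal schedule in $O(n^3\log n)$ time and $O(n^2)$ space, in the unit-cost model described above (Theorem 2).

**Two Volumes:** For every fixed $\alpha>1$ and any two fixed distinct positive rational volumes, such as 1 and 2, the problem is strongly NP-hard. It has no FPTAS unless P = NP (Theorem 3).

The crossing theorem lets us treat the curves already computed as one-way barriers. A curve that respects them automatically leaves room for all later jobs. Each new curve is then a shortest path in a narrow band that contains only $O(n)$ possible corners.

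### 1.2 Related Work

Antoniadis and Huang [2] gave the first constant-factor approximation for the non-preemptive problem. Huang and Ott [10] obtained a quasipolynomial-time approximation scheme for laminar windows, and Im and Shadloo [11] obtained one for general windows. For equal volumes, a $2^\alpha$-approximation [3] preceded the two exact algorithms. The algorithm of [1] also maximizes throughput under an energy budget, a variant that we do not treat. We know of no exact algorithm for equal volumes with a better bound than $O(n^{21})$.

The closest idea to our barriers comes from fixed-speed scheduling. Garey et al. [8] go through the release times from right to left and mark *forbidden regions* in which no job may start. We borrow this plan, with optimal curves in place of regions. We also use three standard tools: cumulative work curves [16], matchings in convex bipartite graphs [9], and the exchange of two solutions for their minimum and maximum [14].

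At fixed speed and with integer data, feasibility is polynomial for job lengths $\{1,p\}$ [13] and NP-complete for all other pairs of lengths [6]. The latter result does not carry over directly, because its instances rely on idle time, which a speed-scalable processor would absorb by slowing down. Our reduction shares with [6] the use of nested windows for each of the two job sizes. The link between speed scaling and load balancing goes back to [2] and is also used in [10].

### 1.3 Organization of the Paper

Section 2 translates schedules into curves. Section 3 contains the crossing theorem and the algorithm, and Section 4 the hardness result. Longer proofs are in the appendix.

## 2 Preliminaries and Notations

Jobs are numbered so that $r_1\le\dots\le r_n$. A feasible schedule runs the jobs in disjoint intervals, each inside the job's window. By convexity, we may assume that each job has a uniform speed. Release times and deadlines are called *events*, and $T$ is the last event. Until Section 4, all volumes are equal, and by scaling they are 1.

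**Definition 1 (Profile).** A *profile* is a continuous, nondecreasing, piecewise linear function $F$ on an interval $[a,T]$. Its *energy* is $E(F)=\int P(F')\,dt$, and its *cost* is the pair $c(F)=(E(F),\int F\,dt)$. Costs are added componentwise and compared lexicographically.

The second component only breaks ties. Let $N_i(t)=|\{j\ge i: d_j\le t\}|$, and consider the conditions

$$F(t)\ \ge\ \lceil F(r_i)\rceil+N_i(t)\qquad\text{whenever } N_i(t)\ge1. \tag{$H_i$}$$

**Lemma 1.** *The work done by a feasible schedule is a profile on $[r_1,T]$ that starts at $0$ and satisfies $(H_1),\dots,(H_n)$. Conversely, every such profile $F$ yields a feasible schedule with energy at most $E(F)$, and less than $E(F)$ if $F(T)>n$. This remains true if $T$ is later than the last event.*

We write $\wedge$ and $\vee$ for the pointwise minimum and maximum.

**Proposition 1.** *Each $(H_i)$ is preserved by adding an integer to a profile, and by $\wedge$ and $\vee$. On any common interval, $c(F\wedge G)+c(F\vee G)=c(F)+c(G)$.*

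The first claim holds because rounding up commutes with all three operations. The second holds because, at all but finitely many times, the values and slopes of $F$ and $G$ are merely permuted.

## 3 Equal-Volume Jobs

Suppose that a schedule is in the middle of a job at time $r_i$. Then it must fit the rest of this job in front of the jobs $i,\dots,n$. This suggests studying these jobs together with one extra job.

**Definition 2 (Profiles $\mathcal F_i$).** The set $\mathcal F_i$ consists of the profiles $F$ on $[r_i,T]$ that satisfy $F(r_i)=0$, the conditions $(H_k)$ for $k>i$, and

$$F(t)\ \ge\ 1+N_i(t)\qquad\text{whenever } N_i(t)\ge1. \tag{$H_i^+$}$$

These are the conditions of Lemma 1 for the jobs $i,\dots,n$ preceded by an extra job with window $[r_i,\min_{j\ge i}d_j)$. A *node* is a point $u=(t_u,y_u)$ where $t_u$ is an event and $y_u$ is an integer.

**Lemma 2.** *The set $\mathcal F_i$ has a unique element $G_i$ of minimum cost. It changes slope only at nodes, and $G_i(T)=n-i+2$.*

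**Definition 3 (Barrier).** The functions $G_i+b$ with $b\in\mathbb Z$, defined on $[r_i,T]$, are called *barriers*. A function $F$ *crosses* $R$ *downward* if $F(s)>R(s)$ and $F(s')<R(s')$ for some $s<s'$ in their common domain.

**Theorem 1 (One-Way Crossing).** *Let all volumes be 1. For $h<i$ and $b\in\mathbb Z$, the profile $G_h$ does not cross $G_i+b$ downward.*

Barriers also enforce feasibility. Suppose that $F$ does not cross $R=G_k+\lceil F(r_k)\rceil-1$ downward. Since $F(r_k)>R(r_k)$, we have $F\ge R$ on $[r_k,T]$. Condition $(H_k^+)$ for $G_k$ then shows that $F$ satisfies $(H_k)$.

We compute $G_n,G_{n-1},\dots,G_1$ in this order. The profile $G_n$ rises linearly to $(d_n,2)$ and is constant afterwards. Now fix $h<n$. For the rest of this section, "barrier" means $G_i+b$ with $i>h$.

**Lemma 3.** *Extend $G_{h+1}$ by $0$ to the left. Then $G_{h+1}-1\le G_h\le G_{h+1}+2$ on $[r_h,T]$.*

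*Proof.* The profile $G_h$ is strictly above $G_{h+1}-1$ at $r_{h+1}$ and strictly below $G_{h+1}+2$ at $T$. So Theorem 1 gives the claim on $[r_{h+1},T]$. Before $r_{h+1}$, we have $0\le G_h\le G_h(r_{h+1})\le2$. □

We call this region the *band*. It contains at most four nodes per event.

**Definition 4 (Edge).** A line segment $e$ from a node $u$ to a node $v$, with $t_u<t_v$ and $y_u\le y_v$, is an *edge* if

(a) it lies in the band and satisfies $(H_h^+)$ on $[t_u,t_v]$,

(b) it has no node in its interior, and

(c) it crosses no barrier downward.

**Lemma 4.** *The edges can be listed in $O(n^2\log n)$ time and $O(n^2)$ space, using tables that are updated in $O(n^2)$ time for each new $G_i$.*

A path of edges starting at $(r_h,0)$ is *admissible* if it crosses no barrier downward. An admissible path that ends at time $T$ belongs to $\mathcal F_h$, by the observation after Theorem 1. Conversely, $G_h$ is an admissible path by Lemmas 2 and 3 and Theorem 1. Hence $G_h$ is the cheapest admissible path to $(T,n-h+2)$.

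One difficulty remains. A path can descend onto a barrier, follow it for a while, and then drop below it, although no single edge crosses it. We therefore record a small part of the path's history.

**Definition 5 (Owed Barriers).** An admissible path *owes* a barrier $R$ if $R$ passes through its last node and the path is strictly above $R$ at some time.

At each node, we list the at most $n$ barriers through it by decreasing incoming slope. Barriers that start at the node come last, in order of index. Barriers with equal incoming slope come from the same preceding node, and they keep the order they have there. The lists are invariant under integer vertical translation, so one left-to-right sweep over the events computes them all in $O(n^2\log n)$ time.

**Lemma 5.** *Let $Q$ be an admissible path ending at $u$, and let $e=uv$ be an edge.*

1. *$Q+e$ is admissible if and only if no barrier owed by $Q$ leaves $u$ with a larger slope than $e$.*
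2. *In that case, $Q+e$ owes exactly the barriers that enter $v$ with a larger slope than $e$, and the barriers owed by $Q$ that run along $e$.*
3. *The barriers owed by $Q$ form an initial segment of the list at $u$.*

**Dynamic Program.** Let $D(v,x)$ be the least cost of an admissible path to $v$ that owes at most $x$ barriers. At the start node, all entries are zero. We process the other nodes from left to right. For an edge $e=uv$, define the following.

- $x^*$ is the length of the longest initial segment of the list at $u$ in which no barrier leaves with a larger slope than $e$.
- $z$ is the number of barriers that enter $v$ with a larger slope than $e$.
- $p_1<\dots<p_k$ are the positions, in the list at $u$, of the barriers that run along $e$. We put $p_{k+1}=\infty$.

For $\ell=0,\dots,k$, the edge offers the value

$$D\big(u,\min\{x^*,\,p_{\ell+1}-1\}\big)+c(e)\qquad\text{to the entry } D(v,z+\ell).$$

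Then $D(v,x)$ is the least value offered to any entry $D(v,x')$ with $x'\le x$, or $\infty$ if there is none. This recursion is correct by Lemma 5.

There are $O(n^2)$ entries and $O(n^2)$ edges. For each list we store the prefix maxima of the outgoing slopes, and we also sort its barriers by outgoing slope. An edge then takes $O(k+\log n)$ time. Each barrier through $u$ runs along at most one edge leaving $u$, so the numbers $k$ sum to $O(n^2)$. Thus we obtain $G_h$ in $O(n^2\log n)$ time.

To solve a given instance, we first add a dummy job whose window ends before all other windows begin, and make it job 1. By Lemma 1, $G_1$ yields an optimal schedule for the original jobs plus two jobs in this separate window. We discard those two.

**Theorem 2.** *If all jobs have the same volume, an optimal non-preemptive schedule can be computed in $O(n^3\log n)$ time and $O(n^2)$ space, where arithmetic operations, comparisons and evaluations of $P$ have unit cost.*

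## 4 Jobs with Two Volumes

Fix a rational $w>1$. Jobs are now *small* (volume 1) or *big* (volume $w$). Hidden constants may depend on $w$ and $\alpha$. We go through an intermediate problem.

**Definition 6 (Bin Problem).** There are $m$ bins in a row. Bin $i$ has a function $g_i(L)=\kappa_iL^2+\mu_iL$ with $\kappa_i>0$. Each job must be assigned to a bin in its *range*, which is an interval of bins. The *value* of an assignment is $\sum_i g_i(L_i)$, where $L_i$ is the total volume in bin $i$.

We reduce from satisfiability of formulas with a planar variable–clause incidence graph. This problem is NP-hard even if every clause has two or three literals and every variable occurs in exactly three clauses, twice with one sign and once with the other [4] (see also [5]).

Two disjoint subsets of a linear order *interleave* if there are elements $a<b<a'<b'$ with $a,a'$ in one set and $b,b'$ in the other. We identify each variable and each clause with its set of occurrences.

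**Lemma 6.** *In polynomial time, we can order the occurrences so that no two variables interleave and no two clauses interleave.*

**Bins and Jobs.** In this order, create one bin, called a *port*, for each occurrence. Each clause gets a small *clause job* whose range extends from its first to its last port.

Consider a variable with ports $p_1<p_2<p_3$. We insert three consecutive bins $A,X,A'$ and match them to its ports. The position depends on which occurrence has the sign that appears only once.

| Single occurrence | Position of $A,X,A'$ | Ports matched to $A,X,A'$ |
|---|---|---|
| $p_1$ | directly before $p_3$ | $p_2,\ p_1,\ p_3$ |
| $p_2$ | directly before $p_1$ | $p_3,\ p_2,\ p_1$ |
| $p_3$ | directly after $p_1$ | $p_1,\ p_3,\ p_2$ |

Each matched pair of bins forms the two ends of the range of a big job. We also add two small *local jobs*, with ranges $\{A,X\}$ and $\{X,A'\}$.

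Every bin is an end of the range of exactly one big job, its *own* big job. The own small job of a port is the job of its clause. The own small jobs of $A,X,A'$ are the local jobs whose ranges contain them. All other jobs that can use a bin are *foreign* to it.

By Lemma 6 and the table, the ranges of any two big jobs are nested or disjoint. So a foreign big job has a strictly longer range than the own one. By Lemma 6, a foreign clause job at a port also has a strictly longer range than the own one.

**Prices.** Let $\eta=3/(w-1)$ and $H=w+2+\eta$, and let $|j|$ be the number of bins in the range of $j$. We give every job a price $\pi_j$.

- A big job has price $-|j|/m$.
- A clause job has price $-H-|j|/m$.
- Both local jobs of a variable have price $b/w$, where $b$ is the price of the own big job of $X$.

The *gain* of job $j$ in bin $i$ is $\pi_j-g_i(v_j)$. We fix $g_i(1)$ and $g_i(w)$, and hence $g_i$, by prescribing the gains of the own jobs:

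| Bin | Gain of own small jobs | Gain of own big job |
|---|---|---|
| port | $0$ | $0$ |
| $A$ or $A'$ | $\eta$ | $\eta$ |
| $X$ | $w+1$ | $2w$ |

For a set $S$ of jobs that can use bin $i$, let $\rho_i(S)=g_i(\sum_{j\in S}v_j)-\sum_{j\in S}\pi_j$.

**Lemma 7.** *The $\kappa_i$ lie between two positive constants, and $|\mu_i|=O(1)$. The sets that minimize $\rho_i$ are exactly the following:*

- *at a port: the empty set, the own clause job alone, and the own big job alone;*
- *at $A$ and $A'$: the own local job alone, and the own big job alone;*
- *at $X$: the two local jobs together, and the own big job alone.*

Let $Z=\sum_j\pi_j+\sum_i\min\rho_i$.

**Lemma 8.** *An assignment of value $Z$ exists if and only if the formula is satisfiable. Every assignment whose value is not $Z$ has value at least $Z+\Omega(1/m)$.*

*Proof.* An assignment that puts $S_i$ into bin $i$ has value $\sum_j\pi_j+\sum_i\rho_i(S_i)\ge Z$. Equality holds exactly when every $S_i$ is a minimizer. All values $\rho_i(S)$ are multiples of $1/(Cm)$ for a constant $C$, which gives the gap.

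If every $S_i$ is a minimizer, each variable is in one of two states:

- $X$ holds both local jobs. Then $A$ and $A'$ hold their big jobs, and the big job of $X$ is in its port.
- $X$ holds its big job. Then the local jobs are in $A$ and $A'$, and the other two big jobs are in their ports.

So big jobs occupy the ports of exactly one of the variable's two literals. Declare that literal false. Each clause job is alone in a port of its clause, so the formula is satisfied. Conversely, a satisfying assignment selects these states and leaves a free port for every clause job. □

It remains to simulate the quadratic functions on the processor. We do so by filling each bin with so many additional jobs that only the first three terms of a Taylor expansion matter.

**Lemma 9.** *For large $m$, we can construct in polynomial time a speed scaling instance with volumes $1$ and $w$, whose events are polynomially bounded multiples of $m^{-10}$, with the following property. For some number $K$ that is polynomially bounded in $m$, and $\theta=\binom\alpha2m^{-6}$:*

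1. *every assignment of value $V$ yields a schedule with energy at most $K+\theta V+O(m^{-8})$;*
2. *from every feasible schedule we can read off an assignment, and if its value is $V$, the schedule has energy at least $K+\theta V-O(m^{-8})$.*

Suppose that the formula is satisfiable. The gap of Lemma 8 corresponds to energy $\Omega(m^{-7})$. So for large $m$, any schedule within an additive $m^{-8}$ of the optimum yields an assignment of value $Z$. If the formula is unsatisfiable, no schedule does. The optimal energy is polynomially bounded, so an FPTAS would achieve this accuracy in polynomial time. Finally, rescaling time and volume multiplies all energies by a common factor, and makes all data polynomially bounded integers.

**Theorem 3.** *Fix $\alpha>1$ and two distinct positive rational volumes. Computing an optimal non-preemptive schedule for instances that use only these volumes is strongly NP-hard, and there is no FPTAS for them unless P = NP.*

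## 5 Conclusion

For a fixed set of rational volumes, non-preemptive speed scaling is solvable in near-cubic time if the set has one element, and is strongly NP-hard otherwise. Our algorithm inspects all pairs of nodes in each of its $n$ bands, and we do not know whether near-quadratic time is possible. It would also be interesting to know whether barriers can speed up throughput maximization under an energy budget.

## A Proof of Lemma 1

In a schedule, the $k$-th job to be executed takes the work done from $k-1$ to $k$. The jobs counted by $N_i(t)$ have distinct positions $k$ with $k-1\ge F(r_i)$ and $k\le F(t)$. This gives $(H_i)$.

Conversely, let *slot* $k$ be the interval from the last time at which $F=k-1$ to the first time at which $F=k$. Allow job $j$ to use the slots $k$ with $\lceil F(r_j)\rceil<k\le\lfloor F(d_j)\rfloor$. These slots lie in its window, and by $(H_j)$ there is at least one.

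The allowed sets are intervals, so it suffices to check Hall's condition for intervals $I$ of slots. Among the jobs whose allowed slots all lie in $I$, let $i$ be the smallest index and $t$ the largest deadline. Their number is at most

$$N_i(t)\le\lfloor F(t)\rfloor-\lceil F(r_i)\rceil\le|I|.$$

Hence the jobs can be matched to distinct slots. The earliest-deadline rule finds such a matching [9], in $O(n\log n)$ time when $F(T)=n$. Running each job at uniform speed in its slot costs at most what $F$ spends there. If $F(T)>n$, some work of positive energy is left unused. □

## B Proof of Lemma 2

The conditions defining $\mathcal F_i$ depend only on the values at events. Interpolating linearly between events therefore preserves them, and it strictly lowers the energy if it changes the profile. The feasible vectors of values at events form a closed set, since rounding up is lower semicontinuous. On this set the energy is continuous and has bounded sublevel sets. So the energy minimizers form a nonempty compact set, and some profile has minimum cost.

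If $F$ and $G$ both have minimum cost, then so does $F\wedge G$, by Proposition 1. The three profiles then have equal integrals, which forces $F=G$. Lemma 1, applied to the instance with the extra job, gives $G_i(T)=n-i+2$.

Suppose that $G_i$ changes slope at an event where its value is not an integer. Cutting the corner by a short chord changes neither the floor nor the ceiling of the value at any event. It preserves all conditions and lowers the energy, a contradiction. □

## C Proof of Theorem 1

We use downward induction on $i$, for all $h<i$ at once. Suppose that $F=G_h$ crosses $G=G_i+b$ downward. Both functions are piecewise linear, so we can choose $r_i\le s<\tau<s'$ with

$$F(s)>G(s),\qquad F\ge G\text{ on }[s,\tau],\qquad F\le G\text{ on }[\tau,s'],\qquad F(s')<G(s').$$

In particular, $F(\tau)=G(\tau)$. Let $F|G$ be the profile on $[r_i,T]$ that follows $F$ up to $\tau$ and $G$ afterwards. Define $G|F$ symmetrically.

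**Step 1: $F|G$ and $G|F$ satisfy $(H_k)$ for all $k>i$.** This is clear if $r_k\ge\tau$, so let $r_k<\tau$. By induction, neither $F$ nor $G$ crosses an integer translate of $G_k$ downward.

For $F|G$, put $R=G_k+\lceil F(r_k)\rceil-1$. Then $F(r_k)>R(r_k)$, so $F\ge R$ on $[r_k,T]$. On $[\tau,s']$ we have $G\ge F\ge R$, and $G(s')>R(s')$. Hence $G\ge R$ on $[\tau,T]$.

For $G|F$, put $R=G_k+\lceil G(r_k)\rceil-1$, so that $G\ge R$ on $[r_k,T]$. If $r_k\le s$, then $F(s)>G(s)\ge R(s)$. If $r_k>s$, then $F(r_k)\ge G(r_k)>R(r_k)$. Either way, $F\ge R$ on $[\tau,T]$.

In both cases the combined profile is at least $R$ on $[r_k,T]$, which implies $(H_k)$.

**Step 2: an exchange.** Put $\beta_h=1$, and $\beta_k=\lceil F(r_k)\rceil$ for $h<k\le i$. The conditions on $F$ that Step 1 does not cover are

$$F(t)\ge\beta_k+N_k(t)\quad\text{whenever }N_k(t)\ge1,\qquad h\le k\le i. \tag{1}$$

For these $k$, the function $\Delta_k(t)=\beta_k+N_k(t)-N_i(t)$ is nondecreasing, because $N_k-N_i$ counts only the jobs $k,\dots,i-1$.

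*Case 1: $\Delta_k(\tau)\ge b+1$ for some $k$.* On $[\tau,T]$, replace $F$ by $F\vee G$ and $G$ by $F\wedge G$. Call the results $\tilde F$ and $\tilde G$. On $[r_i,T]$ they equal $F\vee(F|G)$ and $G\wedge(G|F)$. By Step 1 and Proposition 1, both satisfy the Hall conditions with index above $i$.

The profile $\tilde F$ satisfies (1), because it is at least $F$ and is unchanged up to $r_i$. For $t\ge\tau$ with $N_i(t)\ge1$, condition (1) gives

$$F(t)\ge\Delta_k(t)+N_i(t)\ge b+1+N_i(t).$$

So $\tilde G-b$ satisfies $(H_i^+)$.

*Case 2: $\Delta_k(\tau)\le b$ for all $k$.* Taking $k=i$ gives $F(r_i)\le b=G(r_i)$. On $[r_i,\tau]$, replace $F$ by $F\wedge G$ and $G$ by $F\vee G$. The results $\tilde F$ and $\tilde G$ keep their values at $r_i$. On $[r_i,T]$ they equal $F\wedge(G|F)$ and $G\vee(F|G)$, so both satisfy the Hall conditions with index above $i$.

Since $\tilde G\ge G$, the profile $\tilde G-b$ satisfies $(H_i^+)$. For $t\in[r_i,\tau]$ and $h\le k\le i$, we have

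$$G(t)\ge b+N_i(t)\ge\Delta_k(t)+N_i(t)=\beta_k+N_k(t).$$

So $\tilde F$ satisfies (1).

In both cases, $\tilde F\in\mathcal F_h$ and $\tilde G-b\in\mathcal F_i$. Moreover $\tilde F\ne F$, as they differ at $s'$ in Case 1 and at $s$ in Case 2. Lemma 2 gives $c(\tilde F)>c(F)$ and $c(\tilde G)\ge c(G)$. But the sum of the two costs is unchanged by Proposition 1, a contradiction. □

## D Proof of Lemma 4

For a node $q$ and an event $s<t_q$, let $U_q(s)$ be the least value $R(s)$ among the barriers $R$ that are defined at $s$ and satisfy $R(t_q)\ge y_q$. Define $U'_q(s)$ in the same way with $R(t_q)>y_q$. An empty minimum is $\infty$.

If $r_i\le s$, the translates of $G_i$ contribute to these minima the values

$$y_q+G_i(s)-\lfloor G_i(t_q)\rfloor\qquad\text{and}\qquad y_q+G_i(s)-\lceil G_i(t_q)\rceil+1.$$

It thus suffices to store the tables for $y_q=0$, and each new $G_i$ updates them in $O(n^2)$ time. The rounded values of $G_i$ are found by a linear scan.

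**Claim.** *A segment $e=uv$ violates (c) if and only if there is an event $s\in[t_u,t_v)$ such that*

(i) *$e(s)>U'_v(s)$, or*

(ii) *$e(s)>U_q(s)$ for a node $q$ with $s<t_q<t_v$ that lies strictly above $e$.*

*In (ii), it suffices to consider nodes at most one unit above $e$.*

Each of (i) and (ii) exhibits a downward crossing. Conversely, let $e$ cross $R$ downward. Since $e-R$ is linear between events, there is an event $s$ with $e(s)>R(s)$ after which $R$ exceeds $e$ somewhere. Let $s'$ be the last maximizer of $R-e$ on $[s,t_v]$. If $s'=t_v$, then (i) holds. Otherwise $R$ changes slope at $s'$, so $(s',R(s'))$ is a node strictly above $e$. Then (ii) holds for the lowest node $q$ strictly above $e$ at time $s'$. This proves the claim.

Consider the $O(n)$ nodes $q$ in the band or at most one unit above it. Let $u$ be a band node with $t_u<t_q$. A ray from $u$ lies strictly above $U_q$ at some event in $[t_u,t_q)$ exactly when its slope exceeds a threshold $\lambda(u,q)$. This threshold is $-\infty$ if $U_q(t_u)<y_u$. Otherwise it is the least slope from $u$ to a point $(s,U_q(s))$ with $t_u<s<t_q$, or $\infty$ if there is no such point.

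For fixed $q$, insert these points from right to left into a lower convex hull, using the standard stack method [7]. Each $\lambda(u,q)$ is then a tangent slope, found by binary search. Define and compute $\lambda'(u,v)$ from $U'_v$ in the same way. In total, this takes $O(n^2\log n)$ time.

Now fix $u$ and sweep over the later events. We maintain in a balanced search tree the union of the slopes forbidden to segments that extend beyond the current event.

- By (a), each event forbids at most two half-lines.
- By (b), each band node forbids one slope.
- By (ii), each node $q$ forbids the slopes greater than $\lambda(u,q)$ and less than the slope of $uq$.

A segment $uv$ to a band node is an edge exactly when its endpoints satisfy (a) and its slope is nonnegative, not forbidden, and at most $\lambda'(u,v)$. The sweep makes $O(n)$ insertions and queries, which take $O(n\log n)$ time for each $u$. □

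## E Proof of Lemma 5

By Lemma 2 and condition (b), a barrier that shares an endpoint with $e$ and has the slope of $e$ on the side of $e$ runs along all of $e$.

For part 1, a downward crossing of $R$ by $Q+e$ must have $s<t_u<s'$, since neither $Q$ nor $e$ has one. Then $y_u\ge R(t_u)$, because $Q$ is admissible. Strict inequality would violate (c), so $Q$ owes $R$.

Now consider any owed barrier $R$. If it leaves $u$ with a larger slope than $e$, it is crossed downward. If it leaves with equal slope, it runs along $e$ and is not crossed. If it leaves with a smaller slope, then $e$ is strictly above $R$ just after $u$, and (c) keeps $e$ from getting below it.

For part 2, consider a barrier $R$ through $v$.

- If it enters with a larger slope than $e$, it is below $e$ just before $v$, and so it is owed.
- If it enters with a smaller slope, it is above $e$ just before $v$. It is then not owed, since $Q+e$ is admissible.
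- If it starts at $v$, it is not owed.
- If it runs along $e$, it is owed by $Q+e$ exactly when it is owed by $Q$.

Part 3 follows by induction. The empty path owes nothing, and by the definition of the lists, the rule in part 2 maps initial segments to initial segments. □

## F Proof of Lemma 6

The occurrences are the edges of the incidence graph. We order its connected components one after another, so assume that it is connected, and fix a plane embedding.

While there are at least two variable vertices, some clause has two cyclically consecutive edges that lead to different variable vertices. These vertices lie on a common face, and we identify them through that face. The graph stays plane and connected. The cyclic order at the new vertex is a concatenation of the two old orders, so no two original variables come to interleave.

In the end, one variable vertex is incident to all edges. Cut its cyclic order anywhere. Two interleaving clauses would give two cycles that meet only at this vertex and cross there, which is impossible in the plane. □

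## G Proof of Lemma 7

We drop the index $i$ and write $\gamma_j$ for the gain of job $j$. Since $g$ is quadratic with $g(0)=0$,

$$\kappa=\frac{g(w)/w-g(1)}{w-1},\qquad \rho(S)=2\kappa\sum_{\{j,j'\}\subseteq S}v_jv_{j'}-\sum_{j\in S}\gamma_j .$$

Prices of big jobs lie in $[-1,0)$. At a port, this gives $\kappa\ge(H-1)/(w-1)$. At $X$, we get $\kappa=1$. At $A$ or $A'$, with own big job of price $b'$, we get

$$\kappa=\frac{b'-b+3}{w(w-1)}\ge\frac{2}{w(w-1)},\qquad\text{and hence}\qquad 2\kappa w>\eta .$$

All prices and prescribed gains are $O(1)$, so $\kappa$ and $\mu$ are as well.

A foreign big job has a longer range than the own one, and so a smaller gain. A foreign small job is a clause job, and its gain is negative. At a port, this follows from its longer range. At the other bins, it follows from $g(1)>-H>\pi_j$. So no minimizer contains a foreign small job.

*Ports.* No gain is positive, and only own jobs have gain zero. Thus $\rho\ge0$, with equality exactly for the listed sets.

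*Bins $A$ and $A'$.* Adding a big job to a nonempty set raises $\rho$ by at least $2\kappa w-\eta>0$. So a minimizer has at most one job. The minimum $-\eta$ is attained exactly by the two own jobs.

*Bin $X$.* Adding a job $j$ to a set that contains a big job raises $\rho$ by at least $2wv_j-\gamma_j$. This is positive, since $w+1<2w$ and $2w<2w^2$. So a minimizer is a single big job or a set of local jobs. The own big job gives $-2w$, and a foreign one gives more. Zero, one and two local jobs give $0$, $-(w+1)$ and $-2w$, respectively. □

## H Proof of Lemma 9

Put $M=m^6$, $\delta=m^{-10}$, $M_i=\lceil M/\kappa_i\rceil$ and $L_i^*=-\mu_i/(2\kappa_i)=O(1)$. Represent bin $i$ by a time segment whose length $\ell_i$ is $\ell_i^*=M_i+L_i^*$, rounded to a multiple of $\delta$. Consecutive segments are separated by gaps of length $\delta$. The instance has three kinds of jobs.

- Each gap is the window of one small *separator* job.
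- Segment $i$ is the window of $M_i$ further small jobs.
- Each job of the bin problem gets the window that spans the segments of its range.

Let $\Phi_i(L,\ell)=(M_i+L)^\alpha/\ell^{\alpha-1}$. Given an assignment, run the jobs of each segment at one uniform speed, and let each separator use its whole gap. The energy is

$$(m-1)\delta^{1-\alpha}+\sum_i\Phi_i(L_i,\ell_i).$$

Conversely, in a feasible schedule, the executions of the separators divide the time axis into $m$ parts. Every other job runs entirely within one part, which corresponds to a bin that it may use. This defines an assignment. Part $i$ has length at most $\ell_i+2\delta$, so by convexity the energy is at least

$$(m-1)\delta^{1-\alpha}+\sum_i\Phi_i(L_i,\ell_i+2\delta).$$

The bin problem has $O(m)$ jobs, so all loads $L$ are $O(m)$. For $\ell=\ell_i^*+O(\delta)$, Taylor expansion gives

$$\Phi_i(L,\ell)=\ell_i^*\Big(1+\frac{L-L_i^*}{\ell_i^*}\Big)^{\alpha}+O(\delta)=\ell_i^*+\alpha(L-L_i^*)+\binom\alpha2\frac{(L-L_i^*)^2}{\ell_i^*}+O\Big(\frac{m^3}{M^2}+\delta\Big).$$

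We have $1/\ell_i^*=\kappa_i/M+O(M^{-2})$ and $\kappa_i(L-L_i^*)^2=g_i(L)+\kappa_i(L_i^*)^2$. Therefore

$$\Phi_i(L,\ell)=K_i+\alpha L+\theta\, g_i(L)+O(m^{-9}),$$

where $K_i=O(M)$ does not depend on $L$ or $\ell$. The sum $\sum_iL_i$ is the same for all assignments. Summing over the $m$ bins proves both claims, with $K=(m-1)\delta^{1-\alpha}+\sum_iK_i+\alpha\sum_iL_i$. □
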